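\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\let\al\alpha
\let\de\delta
\let\ep\varepsilon
\let\le\leqslant
\let\ge\geqslant
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\CC}{\mathcal C}
\newcommand{\UU}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\ttau}{\widetilde\tau}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp asymptotics of $mm$-entropy\\ of stable L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the first-order asymptotics of the $mm$-entropy $H^{mm}(\ep,\de)$ of every real $\al$-stable L\'evy process, $0<\al<2$, under the Skorokhod $J$-distance. For fixed $\de\in(0,1)$ and $\ep\to0$, it is equivalent to a constant times $\ep^{-\al}|\ln\ep|$ if $\al<1$, $\ep^{-1}\ln|\ln\ep|$ if $\al=1$ and the L\'evy measure is asymmetric, and $\ep^{-\al}$ otherwise. The constant is explicit in the first two cases; in the third we prove its existence. We also obtain the asymptotics when $\ep$ and $\de$ tend to zero together.
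\end{abstract}

\section{Introduction}

\subsection{$mm$-entropy: definition and history}

Consider a metric space with a Borel probability measure. Let $N^{mm}(\ep,\de)$ be the least number of closed balls of radius $\ep$ whose union has measure at least $1-\de$. The \emph{$mm$-entropy} is
\[
  H^{mm}(\ep,\de):=\ln N^{mm}(\ep,\de).
\]
The notion goes back to C.\,Shannon \cite[Appendix 7]{Shannon}; see \cite{KL,VVZ} for its history and its role in ergodic theory. For Gaussian measures it was studied by A.M.\,Vershik and M.A.\,Lifshits \cite{VL} and by A.A.\,Tadevosian \cite{Tad}.

The closest earlier work is that of V.O.\,Khamzin and M.A.\,Lifshits \cite{KL}. For an $\al$-stable L\'evy process in Skorokhod space, with $\al<1$ and $\de$ fixed, they proved that
\begin{equation}\label{KLbound}
  B_-\,\ep^{-\al}|\ln\ep|\le H^{mm}(\ep,\de)\le B_+\,\ep^{-\al}|\ln\ep|
\end{equation}
for small $\ep$ and some $B_\pm>0$. They noted that the upper bound extends to $\al\ge1$ and left the true order in that range open. They also raised the question of letting $\ep,\de\to0$ together and announced work on it, which we have not seen.

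Related quantities have been studied for other error criteria. K.\,Kazi \cite{Kazi} considered the rate distortion function of stable processes. F.\,Aurzada and S.\,Dereich \cite{AD} showed that the $L^p$ coding errors of a stable L\'evy process have order $r^{-1/\al}$ at rate $r$. This corresponds to a complexity $\ep^{-\al}$ without logarithmic factors.

Here we replace \eqref{KLbound} by an asymptotic equivalence and answer both questions of \cite{KL} for all $\al<2$.

\subsection{Stable L\'evy processes and Skorokhod space}

Let $0<\al<2$ and $d_1,d_2\ge0$ with $d_1+d_2>0$. Let $\nu$ be the measure with density $d_1u^{-1-\al}$ for $u>0$ and $d_2|u|^{-1-\al}$ for $u<0$. Put
\[
  G(u):=\nu\{v:|v|>u\}=(d_1+d_2)\,\al^{-1}u^{-\al}.
\]
Let $S$ be the L\'evy process with L\'evy measure $\nu$ obtained by summing the jumps. No jumps are compensated if $\al<1$, those of size at most $1$ are compensated if $\al=1$, and all are compensated if $\al>1$. Every non-degenerate real $\al$-stable L\'evy process has the form
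\[
  X(t)=at+S(t),\qquad a\in\R .
\]
We consider the law of $X$ on the space $\D[0,1]$ of c\`adl\`ag functions with the $J$-distance
\[
  \rho(z,y):=\inf_\theta\max\{\|z\circ\theta-y\|_\infty,\ \|\theta-\mathrm{id}\|_\infty\},
\]
where $\theta$ runs over the increasing homeomorphisms of $[0,1]$. From now on $H^{mm}$ refers to this triplet.

\subsection{The main results}

\begin{theorem}\label{th1}
Fix $\de\in(0,1)$ and let $\ep\to0$.
\begin{enumerate}
\item[(i)] If $\al<1$, then
\[
  H^{mm}(\ep,\de)\sim\frac{(1-\al)(d_1+d_2)}{\al\,(2+\min\{|a|,2\})^{\al}}\ \ep^{-\al}|\ln\ep| .
\]
\item[(ii)] If $\al=1$ and $d_1\ne d_2$, then
\[
  H^{mm}(\ep,\de)\sim\frac{d_1+d_2}{4}\ \ep^{-1}\ln|\ln\ep| .
\]
\item[(iii)] If $1<\al<2$, or if $\al=1$ and $d_1=d_2$, then $H^{mm}(\ep,\de)\sim B\ep^{-\al}$, where $B\in(0,\infty)$ does not depend on $\de$.
\end{enumerate}
\end{theorem}

We call (i) and (ii) the \emph{logarithmic cases} and (iii) the \emph{power case}. Put
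\[
\begin{array}{lll}
  \Lambda:=\ep^{\al-1},& u_*:=2+\min\{|a|,2\}&\text{in case (i)},\\
  \Lambda:=|\ln\ep|,& u_*:=4&\text{in case (ii)},\\
  \Lambda:=1&&\text{in case (iii)}.
\end{array}
\]
Let $I_\mu(y):=y\ln(y/\mu)-y+\mu$ be the Poisson rate function. In the logarithmic cases put $g:=G(u_*)$, and for $x\ge0$ let $f(x)$ be the unique $y\ge g$ with $I_g(y)=x$. Since $f(0)=g$, Theorem \ref{th1} is the case of constant $\de$ in the next result.

\begin{theorem}\label{th2}
Let $\ep\to0$, and let $\de\in(0,\de_0]$, where $\de_0<1$, vary so that
\[
  x_\ep:=\ep^\al|\ln\de|\to x\in[0,\infty].
\]
\begin{enumerate}
\item[(A)] If $x<\infty$, then in the logarithmic cases
\[
  H^{mm}(\ep,\de)\sim f(x)\,\ep^{-\al}\ln\Lambda .
\]
\item[(B)] If $x<\infty$, then in the power case
\[
  H^{mm}(\ep,\de)\sim F(x)\,\ep^{-\al}.
\]
Here $F:[0,\infty)\to(0,\infty)$ is continuous, concave and non-decreasing. It depends only on the law of $X$, and for $\al>1$ it does not depend on $a$.
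\item[(C)] If $x=\infty$, then in all cases
\[
  H^{mm}(\ep,\de)\sim|\ln\de|\,\max\Big\{\frac1\al,\ \frac{\ln\Lambda}{\ln x_\ep}-1\Big\}.
\]
\end{enumerate}
\end{theorem}

Every sequence of pairs $(\ep,\de)$ with $\ep\to0$ and $\de\le\de_0$ has a subsequence to which Theorem \ref{th2} applies. The function $F$ is obtained as a limit, see \eqref{Fdef}; we have no closed formula for it.

In the logarithmic cases, a jump larger than $u_*\ep$ has to be located among about $\Lambda$ positions, while smaller jumps cost much less. Without drift the threshold is $2\ep$. A drift raises it, because a time change converts temporal tolerance into spatial tolerance. A single saw-shaped center can then approximate paths whose jumps occur at many different times.

Matching the large jumps of a path with those of a center is the idea of the lower bound in \cite{KL}. Discretization at exit times was used in \cite{AD,KL}. In the power case we use the greedy covering argument of Lov\'asz and Chv\'atal \cite{Lov,Chv}, and the classical computation of source coding exponents by types and R\'enyi sums \cite{CK,Marton}. A decomposition into time blocks was used in \cite{DL} to obtain a limit constant for the Wiener process in the uniform norm.

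Section \ref{s:lower} contains the lower bounds for (A) and (C), and Section \ref{s:upper} the matching upper bounds. Part (B) is proved in Section \ref{s:power}. Three lemmas are postponed to Section \ref{s:lemmas}, and Section \ref{s:further} lists open questions.

Throughout, $T:=\ep^{-\al}$, $D:=|\ln\de|$, $N:=N^{mm}(\ep,\de)$ and $H:=\ln N$. The number $\ep$ is small enough in terms of all previously fixed parameters. Positive constants $c,C$ may depend on these parameters unless stated otherwise, but never on $\ep,\de$. A jump ``exceeds $u$'' if its absolute value does.

\section{The lower bounds for $mm$-entropy}\label{s:lower}

\subsection{Rescaling and covering words}

The process $\ep^{-1}X(\ep^\al t)$, $0\le t\le T$, has the law of
\[
  Z(t):=S(t)+bt,\qquad
  b:=\begin{cases}a\ep^{\al-1},&\al\ne1,\\ a-(d_1-d_2)|\ln\ep|,&\al=1.\end{cases}
\]
Balls of radius $r\ep$ become balls of radius $r$ in $\D[0,T]$ for the distance
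\[
  d(z,y):=\inf_\theta\max\{\|z\circ\theta-y\|_\infty,\ w^{-1}\|\theta-\mathrm{id}\|_\infty\},\qquad w:=\ep^{1-\al}.
\]
In all cases $|b|+1/w\le C\Lambda$. If $\al<1$, then $w=1/\Lambda$ and $bw=a$. We write $M_u$ for the number of jumps of $Z$ exceeding $u$; it is Poisson with mean $G(u)T$.

A \emph{word} is a finite sequence $\gamma$ of letters $(\sigma_j,v_j)\in\R^2$, $1\le j\le k$, each consisting of a time and a value. It \emph{$r$-covers} a path $z$ on $[t',t'')$ if there are points $t'=t_0<\dots<t_k=t''$ such that
\[
  |z(t)-v_j|\le r,\qquad |t-\sigma_j|\le rw\qquad\text{for }t_{j-1}\le t<t_j .
\]
The set of such paths is analytic, hence universally measurable. For $1\le j<k$ we then have
\begin{equation}\label{match}
  |z(t_j-)-v_j|\le r,\qquad |z(t_j)-v_{j+1}|\le r,\qquad |t_j-\sigma_j|\le rw .
\end{equation}
Thus the jump of $z$ at $t_j$ differs by at most $2r$ from the \emph{step} $v_{j+1}-v_j$. Every jump inside $(t',t'')$ that exceeds $2r$ occurs at some $t_j$.

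\begin{lemma}\label{l:words}
Let $T,w>0$ and $0<r<r'$.
\begin{enumerate}
\item[(a)] For every $d$-ball of radius $r$, some word $r'$-covers all its elements on $[0,T)$.
\item[(b)] The paths with $z(T)=z(T-)$ that a given word $r$-covers on $[0,T)$ lie in one $d$-ball of radius $r'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y$ be the center and $\eta:=(r'-r)/2$. Take a partition $0=s_0<\dots<s_k=T$ of mesh at most $\eta w$ such that $y$ oscillates by at most $\eta$ on each $[s_{j-1},s_j)$. Use the letters $(s_{j-1},y(s_{j-1}))$. For $z$ in the ball put $t_j:=\theta(s_j)$, where $\theta$ attains the value at most $r+\eta$ in the definition of $d(z,y)$.

(b) For $1\le j<k$ let $s_j$ be the projection of $\max_{i\le j}\sigma_i$ onto $[0,T]$. By \eqref{match} and the monotonicity of $(t_j)$, we have $|s_j-t_j|\le rw$ for every covered path. Move the $s_j$ by at most $(r'-r)w$ so that $0=s_0<s_1<\dots<s_k=T$. Put $y:=v_j$ on $[s_{j-1},s_j)$ and $y(T):=v_k$. The piecewise linear $\theta$ with $\theta(s_j)=t_j$ gives $d(z,y)\le r'$.
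\end{proof}

Given $r>1$, let $\CC_\gamma$ be the event that $\gamma$ $r$-covers $Z$ on $[0,T)$. By Lemma \ref{l:words} there are $N$ words such that the event $\UU$ that none of them $r$-covers $Z$ has probability at most $\de$. For any events $E,E'$ with $\prob(E)>0$,
\begin{equation}\label{basic}
  N\max_\gamma\prob(\CC_\gamma\cap E'\mid E)\ge\prob(E'\mid E)-\prob(\UU\mid E).
\end{equation}
We shall also use the following bound on the number of finite integer sequences:
\begin{equation}\label{count}
  \#\Big\{(k_1,\dots,k_n):\ n+\sum_j\ln(1+|k_j|)\le M\Big\}\le2e^{2M}.
\end{equation}
It follows from $e^{-2}\sum_{k\in\Z}(1+|k|)^{-2}<1/2$.

\subsection{Matching large jumps}

Fix $u>0$ and put $\prob_n:=\prob(\,\cdot\mid M_u=n)$. Under $\prob_n$, the $n$ jumps exceeding $u$ have i.i.d.\ uniform times and i.i.d.\ sizes. The times, the sizes, and the L\'evy process $S'$ obtained by removing these jumps from $S$ are independent.

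\begin{lemma}\label{l:match}
Let $1<r\le2$ and $u>4r$. For every word $\gamma$ and all $n\ge1$, $K\ge0$,
\begin{equation}\label{sizes}
  \prob_n(\CC_\gamma,\ M_{u-4r}\le K)\le2^K(8\al/u)^n .
\end{equation}
In the logarithmic cases we also have, with $C$ independent of $\gamma,n,K$,
\begin{equation}\label{times}
  \prob_n(\CC_\gamma,\ M_{u-4r}\le K)\le2^K\Big(\frac{Cn}{T\Lambda}\Big)^n .
\end{equation}
\end{lemma}

\begin{proof}
If the event is non-empty, then $\gamma$ has at most $K$ steps exceeding $u-2r$. The $n$ large jumps are matched, in order, with $n$ of these steps. There are at most $2^K$ matchings; fix one of them.

Each jump size is now confined to a given interval of length $8$. Its density is at most $\al/u$, which gives \eqref{sizes}.

The ordered jump times $\xi_1<\dots<\xi_n$ have density $n!\,T^{-n}$. If $\al<1$, each of them is confined to an interval of length $2rw\le4/\Lambda$, and \eqref{times} follows.

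Let $\al=1$ and $d_1\ne d_2$. Put $\xi_0:=0$ and $Z'(t):=bt+S'(t)$. By \eqref{match}, each increment $Z'(\xi_i)-Z'(\xi_{i-1})=Z(\xi_i-)-Z(\xi_{i-1})$ is confined to a given closed interval $\Delta_i$ of length $8$. Integrating over the gaps $\xi_i-\xi_{i-1}$, we bound the probability of this by
\[
  n!\,T^{-n}\prod_{i=1}^n\int_0^\infty\prob(Z'(t)\in\Delta_i)\,dt .
\]
The jumps of $S'$ are bounded, so $\E e^{\pm S'(t)}\le e^{Ct}$. The strong Markov property at the hitting time of $\Delta_i$ shows that each integral is at most
\[
  \int_0^\infty\prob(|Z'(t)|\le8)\,dt\le e^8\int_0^\infty e^{-(|b|-C)t}\,dt\le C/\Lambda .\qedhere
\]
\end{proof}

Put $\de_1:=(1+\de_0)/2$. By averaging, if $M_u$ belongs to a set of integers with probability tending to one, then this set contains an $n$ with
\begin{equation}\label{goodn}
  \prob_n(\UU)\le\de_1 .
\end{equation}

As a first application, take $r=2$, $u=128$, and $n\in[G(u)T/2,\,2G(u)T]$ satisfying \eqref{goodn}. Since $G(120)<1.2\,G(128)$, we have $\prob_n(M_{120}\le2n)\to1$. The right side of \eqref{sizes} with $K=2n$ is at most $2^{-n}$. So \eqref{basic} gives, in all cases,
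\begin{equation}\label{positive}
  H\ge cT .
\end{equation}

\subsection{The lower bound in (A)}

Fix $y\in(0,f(x))$, with $y>g$ if $x>0$. Choose $u>u_*$ so close to $u_*$ that $G(u)>y$ if $x=0$, and $I_{G(u)}(y)<x$ if $x>0$. For any fixed $r>1$ there is then an $n\in[yT,CT]$ satisfying \eqref{goodn}. For $x=0$ this follows by averaging. For $x>0$ take $n=\lceil yT\rceil$; by Stirling's formula,
\[
  \prob(M_u=n)=\exp\{-TI_{G(u)}(y)+o(T)\},
\]
so $\de/\prob(M_u=n)\to0$.

\medskip\noindent\emph{The case $u_*=4$.} Choose $r\in(1,2]$ with $4r<u$. For $K=CT$ with large $C$ we have $\prob_n(M_{u-4r}\le K)\to1$. Then \eqref{basic} and \eqref{times} give $H\ge yT\ln\Lambda-CT$.

\medskip\noindent\emph{The case $u_*<4$.} Now $\al<1$ and $u_*=2+|a|$. Choose $\eta\in(0,1)$ and $r:=1+\eta$ so that
\begin{equation}\label{uchoice}
  u>8\eta+r(2+|a|).
\end{equation}
Consider the intervals $[i\ell,(i+1)\ell]\subset[0,T]$. Call such an interval \emph{clean} if it contains exactly one jump exceeding $u$ and the oscillation of $S'$ on it is at most $\eta$. The \emph{record} of a path consists of the set of clean intervals and all the integers $\lfloor S(i\ell)/\eta\rfloor$.

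\begin{lemma}\label{l:three}
Fix a word $\gamma$, a record, and a clean interval of this record. Consider the paths with this record that $\gamma$ $r$-covers. The times of their large jump in this interval lie in the union of two intervals of length $2rw$.
\end{lemma}

\begin{proof}
It suffices to exclude three such paths $z^1,z^2,z^3$ whose jump times satisfy $\xi^1+2rw<\xi^2<\xi^3-2rw$. Let $A$ and $B$ be the recorded values of $\eta\lfloor S/\eta\rfloor$ at the left and right ends of the interval. On the interval, $z^i(t)-bt$ is within $2\eta$ of $A$ before $\xi^i$, and within $2\eta$ of $B$ from $\xi^i$ on. By symmetry assume $B\ge A$. Then $B-A>u-4\eta$.

Write $t^i_j$ for the partition points of $z^i$. Since $u>2r$, we have $\xi^2=t^2_j$ for some $j$, and
\[
  v_{j+1}-v_j\ge B-A-4\eta-2r .
\]
The points $t_j^1,t_j^2,t_j^3$ are within $rw$ of $\sigma_j$. Hence they are within $2rw$ of each other and lie in $(\xi^1,\xi^3)$. At these times $z^1$ has already jumped and $z^3$ has not. By \eqref{match},
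\[
  v_{j+1}\le bt^3_j+A+2\eta+r,\qquad v_j\ge bt^1_j+B-2\eta-r .
\]
Since $bw=a$, it follows that $v_{j+1}-v_j\le A-B+4\eta+2r+2r|a|$. Comparing the two bounds gives $B-A\le4\eta+r(2+|a|)$, which contradicts \eqref{uchoice}.
\end{proof}

Under $\prob_n$, a given large jump lies outside the clean intervals with probability at most
\[
  (n+1)\ell/T+\prob(\text{the oscillation of $S'$ on $[0,\ell]$ exceeds }\eta).
\]
Fix $\ell$ so small that this is at most $\eta(1-\de_1)/4$. By Markov's inequality, there are at least $(1-\eta)n$ clean intervals, except with probability $(1-\de_1)/4$.

Let $k_i$ be the increments of $\lfloor S(i\ell)/\eta\rfloor$. The large jumps have a finite logarithmic moment, and $\ln(1+\cdot)$ is subadditive. So $\sum_i\ln(1+|k_i|)$ has $\prob_n$-expectation at most $CT$. By Markov's inequality and \eqref{count}, the record belongs to a fixed list of size $e^{CT}$, except with probability $(1-\de_1)/4$.

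Let $E'$ be the event that neither exception occurs. Fix a word and a record with $k\ge(1-\eta)n$ clean intervals. By Lemma \ref{l:three}, covering requires each of $k$ given disjoint sets of measure at most $4rw$ to contain one of the $n$ uniform jump times. This has probability at most $(4rwn/T)^k$. Therefore
\[
  \prob_n(\CC_\gamma\cap E')\le e^{CT}(C/\Lambda)^{(1-\eta)n},
\]
and \eqref{basic} gives $H\ge(1-\eta)yT\ln\Lambda-CT$.

Letting $\eta\to0$ and $y\uparrow f(x)$, we obtain the lower bound in (A) in both cases.

\subsection{The lower bound in (C)}

We use the classical tail behavior of stable laws \cite[\S14]{Sato}. For large $v$, we have $\prob(|X(1)|>v)\ge cv^{-\al}$, and the density of $X(1)$ at $\pm v$ is at most $Cv^{-1-\al}$. So for small $\de$ and a suitable $c$, the event $\{|X(1)|>c\de^{-1/\al}\}$ has probability at least $2\de$. A $\rho$-ball of radius $\ep\le1$ confines $X(1)$ to an interval of length $2$. It therefore covers a part of this event of probability at most $C\de^{1+1/\al}$. Hence
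\begin{equation}\label{endpoint}
  H\ge D/\al-C .
\end{equation}
This settles the power case.

In the logarithmic cases take $r=2$, $u=10$, $\eta\in(0,1)$ and $n:=\lfloor(1-\eta)D/\ln x_\ep\rfloor$. Then $n/T\to\infty$, $n/T=o(x_\ep)$, and
\[
  -\ln\prob(M_u=n)\le G(u)T+n\ln\frac n{G(u)T}\le(1-\eta+o(1))D .
\]
Thus $\prob_n(\UU)\to0$. Also $\prob_n(M_2\le2n)\to1$. By \eqref{basic} and \eqref{times},
\[
  H\ge n\ln\frac{T\Lambda}{Cn}-1\ge n(\ln\Lambda-\ln x_\ep)-1 .
\]
Together with \eqref{endpoint}, and as $\eta\to0$, this gives the lower bound in (C).

\section{The upper bounds for $mm$-entropy}\label{s:upper}

\subsection{The skeleton}

Fix $\eta,h\in(0,1]$. Put $\tau_0:=0$ and
\[
  \tau_j:=\inf\{t>\tau_{j-1}:|S(t)-S(\tau_{j-1})|\ge\eta\},\qquad Y_j:=\eta\lfloor S(\tau_j)/\eta\rfloor .
\]
Let $J$ be the number of the $\tau_j$ in $(0,T)$. An \emph{$h$-cell} is a non-empty set of the form $[ih,(i+1)h)\cap[0,T)$. If an $h$-cell contains $k$ of the points $\tau_1,\dots,\tau_J$, replace them, in order, by the $k$ points that divide the cell into $k+1$ equal parts. Denote the new points by $\ttau_j$, and put $\ttau_0:=0$. The \emph{skeleton} of $Z$ is
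\[
  \tZ(t):=bt+Y_{j(t)},\qquad j(t):=\max\{j\le J:\ttau_j\le t\}.
\]
It takes countably many values. The piecewise linear time change that maps each $\ttau_j$ to $\tau_j$ shows that, almost surely,
\begin{equation}\label{skel}
  d(Z,\tZ)\le3\eta\qquad\text{if }h(|b|+1/w)\le\eta .
\end{equation}
Put $s_*:=\al/(1+\al)$ and
\[
  V:=J+\frac\al2\sum_{j=1}^J\ln\big(1+|S(\tau_j)-S(\tau_{j-1})|\big).
\]

\begin{lemma}\label{l:skel}
Let $0<s_1<s_*$. There are $C,h_0>0$, depending only on $\nu,\eta,s_1$, such that for all $T>0$, $b\in\R$, $h\le h_0$ and $0<s\le s_1$,
\[
  \E e^V\le2e^{CT},\qquad \sum_y\prob(\tZ=y)^{1-s}\le2\exp(CTh^{-s}).
\]
\end{lemma}

The proof is given in Section \ref{s:lemmas}.

Sums of this kind bound the $mm$-entropy. Suppose that the probability space is split into events of probabilities $q_i$, on each of which $Z$ lies almost surely in a fixed $d$-ball of radius $r$. Let $0<s<1$ and $\Sigma:=\sum_iq_i^{1-s}<\infty$. Keep the events with $q_i\ge q:=(\de/\Sigma)^{1/s}$. There are at most $q^{s-1}\Sigma$ of them, and the others have total probability at most $q^s\Sigma=\de$. Hence
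\begin{equation}\label{renyi}
  H^{mm}(r\ep,\de)\le\frac{(1-s)D+\ln\Sigma}{s}.
\end{equation}

\subsection{The upper bound in (C)}

Take $\eta=1/4$ and $h=c/\Lambda$, with $c$ so small that \eqref{skel} and Lemma \ref{l:skel} apply. Fix $\beta\in(0,1)$ and put $s:=\min\{s_1,\beta\ln x_\ep/\ln\Lambda\}$, with $s:=s_1$ if $\Lambda=1$. For the partition by the values of $\tZ$,
\[
  \ln\Sigma\le\ln2+CTx_\ep^\beta=o(D).
\]
Since $1-s>1/3$, inequality \eqref{renyi} gives
\[
  H\le(1+o(1))\,D\max\Big\{\frac1{s_1}-1,\ \frac{\ln\Lambda}{\beta\ln x_\ep}-1\Big\}.
\]
Let $\beta\uparrow1$ and $s_1\uparrow s_*$. As $1/s_*-1=1/\al$, part (C) is proved.

\subsection{The upper bound in (A)}

Fix $y>f(x)$. Choose $u<u_*$ close to $u_*$, put $r:=u/u_*$, and then choose $\eta$ small, so that
\[
  r+3\eta\le1,\qquad G(u-2\eta)<y,\qquad I_{G(u-2\eta)}(y)>x .
\]
Take $h=c/\Lambda$ such that \eqref{skel} holds, and put
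\[
  \ell:=1/\ln\Lambda,\qquad \omega:=h\lceil\ln\Lambda\rceil .
\]
Call an index $1\le j\le J$ \emph{soft} if
\[
  j<J,\qquad \tau_j-\tau_{j-1}\ge5\ell,\qquad \tau_{j+1}-\tau_j\ge5\ell,\qquad |Y_j-Y_{j-1}|\le u,
\]
and \emph{hard} otherwise. For soft $j$, the point $\ttau_j$ is alone in its $h$-cell and is its midpoint. The next lemma, also proved in Section \ref{s:lemmas}, says that such a point need not be specified precisely.

\begin{lemma}\label{l:saw}
For small $\ep$ there is a function $\widehat Z\in\D[0,T]$ with $d(\tZ,\widehat Z)\le r$ that is determined by the following data:
\begin{enumerate}
\item[1)] the number $J$, the levels $Y_1,\dots,Y_J$, and the set of soft indices;
\item[2)] the $\ell$-cell containing $\ttau_j$, for every $j$;
\item[3)] the residue of $\ttau_j$ modulo $\omega$, for every soft $j$;
\item[4)] the $h$-cell containing $\ttau_j$, for every hard $j$.
\end{enumerate}
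\end{lemma}

By \eqref{skel} we have $d(Z,\widehat Z)\le1$. It remains to count the data outside an event of probability at most $\de$.

By Lemma \ref{l:skel}, for a large constant $C_0$ we have $J\le V\le C_0T$, except with probability $e^{-(x+1)T}$. The gaps $\tau_j-\tau_{j-1}$ are i.i.d.\ and positive. The probability that more than $\eta T$ of the first $\lfloor C_0T\rfloor$ gaps are shorter than $5\ell$ is at most
\[
  2^{C_0T}\,\prob(\tau_1<5\ell)^{\eta T}\le e^{-(x+1)T},
\]
because $\ell\to0$. Finally, Chernoff's bound gives $\prob(M_{u-2\eta}>yT)\le e^{-(x+c)T}$. Since $D/T\to x$, these three exceptional events have total probability at most $\de$.

If $|Y_j-Y_{j-1}|>u$, then the jump of $S$ at $\tau_j$ exceeds $u-2\eta$. So outside the exceptional events there are at most $(y+2\eta)T+1$ hard indices. There the data 1) take at most $e^{CT}$ values, by \eqref{count}. Given 1), the data 2) and 3) take at most
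\[
  \binom{\lceil T/\ell\rceil+J}{J}\lceil\ln\Lambda\rceil^J\le\exp(CT\ln\ln\Lambda)
\]
values. Given 2), each hard index has at most $\ell/h+2\le\Lambda$ possible $h$-cells. Therefore
\[
  H\le\big((y+2\eta)T+1\big)\ln\Lambda+CT\ln\ln\Lambda .
\]
Letting $\eta\to0$ and $y\downarrow f(x)$ completes the proof of (A).

\section{Existence of the limit in the power case}\label{s:power}

We cover one long time block greedily and show that repeating this covering is almost optimal.

\subsection{The greedy partition of a block}

Put $(b_0,w_0):=(a,1)$ if $\al=1$ and $(b_0,w_0):=(0,\infty)$ if $\al>1$. Let $Z_0(t):=S(t)+b_0t$. Fix $\eta\in(0,1/10)$ and $L\ge2$, and put $R:=1+5\eta$. For small $\ep$ we have $|b-b_0|(L+1)\le\eta$. Moreover, $w=w_0$ if $\al=1$, and $w\ge L$ if $\al>1$.

In this section $C$ does not depend on $\eta,L,x$. The constant $C_1$ may depend on $\eta$ and $x$, but not on $L$.

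The \emph{block} starting at time $t_*$ is the path $W(t):=Z_0(t_*+t)-Z_0(t_*)$, $0\le t<L$. Blocks on disjoint intervals are i.i.d.; denote their law by $P$. Let $B_\gamma$ be the set of blocks that $\gamma$ $R$-covers, with $w_0$ in place of $w$. When $w_0=\infty$, the condition on times is void.

Choose words $\gamma_1,\gamma_2,\dots$ successively so that the sets
\[
  A_n:=B_{\gamma_n}\setminus(A_1\cup\dots\cup A_{n-1})
\]
satisfy
\begin{equation}\label{greedy}
  p_n:=P(A_n)\ge\tfrac12\sup_\gamma P\big(B_\gamma\setminus(A_1\cup\dots\cup A_{n-1})\big).
\end{equation}
The countably many words with rational letters cover all blocks, while finitely many words cover only a uniformly bounded set. Hence all $p_n$ are positive. Since $p_n\to0$, \eqref{greedy} also gives $\sum_np_n=1$.

Put $\iota:=-\ln p_n$ on $A_n$, and define
\[
  \psi(s):=\ln\int e^{s\iota}\,dP=\ln\sum_np_n^{1-s},\qquad
  \Phi(x)=\Phi_{\eta,L}(x):=\inf_{0<s<1}\frac{(1-s)x+\psi(s)/L}{s}.
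\]
For a finitely supported probability vector $Q$ put
\[
  \HH(Q):=-\sum_nQ_n\ln Q_n,\qquad \KK(Q):=\sum_nQ_n\ln(Q_n/p_n).
\]

\begin{lemma}\label{l:greedy}
The greedy partition has the following properties.
\begin{enumerate}
\item[(a)] $\int_{B_\gamma}e^{(1-\eta)\iota}\,dP\le2/\eta$ for every word $\gamma$.
\item[(b)] $\|\iota\|_{L^2(P)}\le CL$. The function $\Phi$ is non-negative, concave, non-decreasing and continuous on $[0,\infty)$. It satisfies $\Phi(x)\le C(1+x)$ and $L\Phi(0)=\int\iota\,dP$.
\item[(c)] For every $y>0$ there is a finitely supported $Q$ with $\KK(Q)\le yL$ and $\HH(Q)\ge L\Phi(y)-1$.
\end{enumerate}
\end{lemma}

The proof is given in Section \ref{s:lemmas}.

\subsection{Gluing blocks}

Suppose first that $T=mL$ with integer $m$. For the block starting at $iL$, record the set $A_n$ that contains it and the number $o_i:=\eta\lfloor Z(iL)/\eta\rfloor$. Given $o_i$ and $n$, the value $Z((i+1)L)-o_i$ is almost surely within $R+2\eta$ of the last value of $\gamma_n$. So $o_{i+1}$ has at most $C/\eta$ possible values.

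Translate the word of each block by $(iL,o_i)$; if $\al>1$, first set all its times to zero. The concatenation of these words $(R+2\eta)$-covers $Z$. By Lemma \ref{l:words}(b), the recorded data confine $Z$ to a $d$-ball of radius $1+8\eta$. For the corresponding partition, $\Sigma\le(C/\eta)^{sm}e^{m\psi(s)}$. Optimizing \eqref{renyi} over $s$, we get
\[
  H^{mm}((1+8\eta)\ep,\de)\le T\Phi(D/T)+m\ln(C/\eta).
\]
For general $\ep$, apply this to the largest $\ep'\le\ep/(1+8\eta)$ such that $(\ep')^{-\al}$ is a multiple of $L$. This gives
\begin{equation}\label{powerup}
  \limsup H/T\le(1+8\eta)^\al\Big(\Phi(x)+\frac{\ln(C/\eta)}L\Big).
\end{equation}

\subsection{Cutting words}

We now prove that, for all sufficiently large $L$ (depending on $\eta$ and $x$),
\begin{equation}\label{powerlow}
  \liminf H/T\ge\Phi(x)-C\sqrt\eta\,(1+x)-C_1\frac{\ln L}L .
\end{equation}
Take $r:=1+\eta$ in \eqref{basic}. Let $E':=\{M_2\le C_1T\}$, with $C_1$ so large that $\prob(E')\ge1-e^{-(x+1)T}$. Call a jump \emph{big} if it exceeds $10$, and a step \emph{long} if it exceeds $6$.

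Fix a word $\gamma$ with $\CC_\gamma\cap E'\ne\varnothing$. It has at most $C_1T$ long steps, and every big jump of a covered path is matched with one of them. If $t'<t''$ are times of big jumps, the subword between the corresponding steps $r$-covers $Z$ on $[t',t'')$. For $T/(2L)\le m\le T/L$, the number of non-decreasing sequences of at most $2m$ long steps is at most $(C_1L)^{2m}$, after enlarging $C_1$.

Below we choose $m$ disjoint blocks $W_1,\dots,W_m$, a number $M$, and an event $E$ with two properties.
\begin{enumerate}
\item[(P1)] $\de+e^{-(x+1)T}\le\de_1\prob(E)$.
\item[(P2)] For each $\gamma$ there is a deterministic list of at most $(C_1L)^{2m}$ families of words $(\gamma^i)_{i\in\mathcal I}$, $\mathcal I\subset\{1,\dots,m\}$. Almost surely on $\CC_\gamma\cap E\cap E'$, some family in the list satisfies $W_i\in B_{\gamma^i}$ for all $i\in\mathcal I$, and $\sum_{i\in\mathcal I}\iota(W_i)\ge M$.
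\end{enumerate}
By (P2), Markov's inequality, independence and Lemma \ref{l:greedy}(a),
\[
  \prob(\CC_\gamma\cap E\cap E')\le(C_1L)^{2m}(2/\eta)^me^{-(1-\eta)M}.
\]
Then (P1) and \eqref{basic} give
\begin{equation}\label{cut}
  H\ge(1-\eta)M+\ln\prob(E)-C_1m\ln L .
\end{equation}

\medskip\noindent\emph{The case $x=0$.} Choose $\ell$ and a finite dictionary of words, both independent of $L$, so that the following holds with probability at least $1-\eta$: the process $Z_0$ has a big jump in $(0,\ell)$, and a dictionary word $\frac12$-covers it on $[0,\ell)$, with parameter $w_0$.

Let $L>2\ell$, and take $m:=\lfloor T/L\rfloor$ consecutive blocks. Call a block \emph{good} if its increment processes on $[0,\ell)$ and on $[L-\ell,L)$ both have the above property. A block is good with probability at least $1-2\eta$. By Lemma \ref{l:greedy}(b) and the Cauchy--Schwarz inequality,
\[
  \int_{\rm good}\iota\,dP\ge L\Phi(0)-C\sqrt\eta\,L .
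\]
Put $M:=m(L\Phi(0)-C\sqrt\eta\,L-1)$. Let $E$ be the event that the sum of $\iota(W_i)$ over the good blocks is at least $M$. By the law of large numbers $\prob(E)\to1$, so (P1) holds.

To check (P2), let $\mathcal I$ be the set of good blocks. Consider a good block $W$ starting at $t_*$, and choose a big jump in each of its two end segments. Take $o,o'\in\eta\Z$ within $\eta$ of $Z(t_*)$ and $W(L-\ell)$, respectively. Then $W$ is $R$-covered by the concatenation of
\begin{itemize}
\item a prefix of a dictionary word, up to the first chosen jump;
\item the subword of $\gamma$ between the two jumps, translated by $(-t_*,-o)$;
\item a suffix of a dictionary word, translated by $(L-\ell,o')$.
\end{itemize}
The paths covered by the dictionary are bounded by $C_1$. So $o$ is within $C_1$ of the first value of the subword, and $o+o'$ is within $C_1$ of its last value. Given $\mathcal I$ and the long steps used, there are thus at most $C_1$ choices per block. This proves (P2), and \eqref{cut} yields \eqref{powerlow}.

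\medskip\noindent\emph{The case $x>0$.} Fix $\ell\le\eta$, independent of $L$, so small that the following event has probability $q>0$: the process $Z_0$ has exactly one big jump in $(0,\ell)$, and after removal of this jump its oscillation on $[0,\ell]$ is at most $\eta$. Starting from time $0$, place alternately $m+1$ gaps of length $\ell$ and $m$ blocks, where $m:=\lfloor(T-\ell)/(L+\ell)\rfloor$.

Take $Q$ from Lemma \ref{l:greedy}(c) with $y=(1-\eta)x$. By concavity,
\[
  \HH(Q)\ge(1-\eta)L\Phi(x)-1 .
\]
Choose integers $m_n=mQ_n+O(1)$ with sum $m$, vanishing outside the support of $Q$. Let $E$ be the event that every gap has the above property and that exactly $m_n$ blocks lie in $A_n$, for each $n$. By Stirling's formula,
\[
  \ln\prob(E)=-m\big(\KK(Q)+|\ln q|+o(1)\big).
\]
If $L$ is so large that $|\ln q|<\eta xL/2$, then (P1) holds. On $E$, the sum $\sum_i\iota(W_i)$ equals the constant
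\[
  M:=-\sum_nm_n\ln p_n=m\big(\HH(Q)+\KK(Q)+o(1)\big).
\]

We check (P2) with $\mathcal I=\{1,\dots,m\}$. Consider a block starting at $t_*$. Let $t_*+t'$ and $t_*+t''$ be the big jumps in the two adjacent gaps, so that $-\ell<t'<0$ and $L<t''<L+\ell$. Take the subword of $\gamma$ between these jumps and translate it by $(-t_*,-o)$, where $o\in\eta\Z$ is within $\eta$ of $Z(t_*)$. There are at most $C/\eta$ choices of $o$, since $Z(t_*)$ is within $r+2\eta$ of the first value of the subword.

The translated word $(r+2\eta)$-covers $W(t)=Z_0(t_*+t)-Z_0(t_*)$ on the larger interval $[t',t'')$. Almost surely $W$ is continuous at $0$ and $L$. Choose $\vartheta\in(0,\eta]$ such that $W$ oscillates by at most $\eta$ on $[0,\vartheta]$ and on $[L-\vartheta,L]$. An increasing homeomorphism $[0,L)\to[t',t'')$ that is the identity on $[\vartheta,L-\vartheta]$ changes both $t$ and $W(t)$ by at most $2\eta$. Pulling back the partition, we see that the same word covers the block itself with radius $r+4\eta=R$. This proves (P2).

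Now \eqref{cut} gives
\[
  H\ge m\big((1-\eta)\HH(Q)-\eta\KK(Q)-C_1\ln L\big).
\]
Since $\KK(Q)\le xL$ and $m/T\to1/(L+\ell)$, we obtain \eqref{powerlow}.

\subsection{Proof of (B)}

The right sides of \eqref{powerup} and \eqref{powerlow} do not depend on the way in which $x_\ep$ tends to $x$. Because $\Phi(x)\le C(1+x)$, their difference tends to zero when first $L\to\infty$ and then $\eta\to0$. Hence $H/T$ converges to the finite limit
\begin{equation}\label{Fdef}
  F(x)=\lim_{\eta\to0}\liminf_{L\to\infty}\Phi_{\eta,L}(x).
\end{equation}
It is positive by \eqref{positive}. Concavity and monotonicity pass from $\Phi$ to $F$, so $F$ is continuous on $(0,\infty)$. Letting $x\downarrow0$ in \eqref{powerup} and comparing with \eqref{powerlow} at $x=0$ gives $F(0+)\le F(0)$. Finally, for $\al>1$ the definition of $\Phi$ does not involve $a$. This completes the proof of Theorem \ref{th2}, apart from the postponed lemmas.

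\section{Proofs of lemmas}\label{s:lemmas}

\subsection{Proof of Lemma \ref{l:skel}}

We first show that, for $0<p<\al$ and all $\lambda>0$,
\begin{equation}\label{dynkin}
  \E\big[(1+|S(\tau_1)|)^pe^{-\lambda\tau_1}\big]\le C/\lambda .
\end{equation}
Take a smooth $\varphi\ge0$ with $\varphi(0)=0$ and $\varphi(v)=(1+|v|)^p$ for $|v|\ge\eta$. Let $\mathcal L$ be the generator of $S$. Since $p<\al$, the function $\mathcal L\varphi$ is bounded on $[-\eta,\eta]$. By It\^o's formula, localization and Fatou's lemma,
\[
  \E\big[e^{-\lambda\tau_1}\varphi(S(\tau_1))\big]\le\E\int_0^{\tau_1}e^{-\lambda t}|\mathcal L\varphi(S(t))|\,dt\le C/\lambda .
\]
As $|S(\tau_1)|\ge\eta$, this is \eqref{dynkin}.

The pairs $(\tau_j-\tau_{j-1},\,S(\tau_j)-S(\tau_{j-1}))$ are i.i.d., and $e^{\lambda(T-\tau_n)}\ge1$ on $\{J=n\}$. Taking $p=\al/2$ and $\lambda$ large, we get
\[
  \E e^V\le e^{\lambda T}\sum_{n\ge0}(eC/\lambda)^n\le2e^{\lambda T}.
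\]

For the second bound choose $p\in(s_1/(1-s_1),\al)$, and put
\[
  \pi(l,k):=\prob\big(\lfloor\tau_1/h\rfloor=l,\ \lfloor S(\tau_1)/\eta\rfloor=k\big).
\]
We have $p(1-s)/s\ge p(1-s_1)/s_1>1$. If $\lambda h\le1$, H\"older's inequality and \eqref{dynkin} give
\begin{align*}
  \sum_{l,k}\pi(l,k)^{1-s}e^{-\lambda lh}
  &\le\Big(\sum_{l,k}\pi(l,k)(1+|k|)^pe^{-\lambda lh}\Big)^{1-s}
      \Big(\sum_{l,k}\frac{e^{-\lambda lh}}{(1+|k|)^{p(1-s)/s}}\Big)^{s}\\
  &\le\Big(\frac{C'}\lambda\Big)^{1-s}\Big(\frac{C'}{\lambda h}\Big)^s=\frac{C'h^{-s}}\lambda,
\end{align*}
where $C'$ depends only on $\nu,\eta,s_1$. Take $\lambda:=8C'h^{-s}$, so that the last bound equals $1/8$. Since $s<2/3$, we have $\lambda h\le8C'h^{1/3}\le1$ for $h\le h_0$, if $h_0$ is small.

Let $(l_j,k_j)$ be the $j$-th pair of increments, rounded as in the definition of $\pi$. The increments of $\lfloor\tau_j/h\rfloor$ and $Y_j/\eta$ exceed $l_j$ and $k_j$, respectively, by $0$ or $1$. So $\tZ$ is determined by $J$, the pairs $(l_j,k_j)_{j\le J}$, and $2J$ binary digits. A particular value of these data has probability at most $\prod_j\pi(l_j,k_j)$, and is possible only if $h\sum_jl_j\le T$. Refining a partition can only increase the sum of the $(1-s)$-th powers of its probabilities. Therefore
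\[
  \sum_y\prob(\tZ=y)^{1-s}\le e^{\lambda T}\sum_{n\ge0}4^n8^{-n}=2\exp(8C'Th^{-s}).\eqno\square
\]

\subsection{Proof of Lemma \ref{l:saw}}

Put $\kappa:=u_*-2\in[0,2]$. For small $\ep$ we have $\kappa\le|b|w$, and $|b|\ge c\Lambda$ if $\kappa>0$.

Let $j$ be soft and $t_0:=\ttau_j$. Let $\Delta$ be the $\ell$-cell containing $t_0$, and let $\Delta'$ be its closed $\ell$-neighborhood. Since $h=o(\ell)$, the windows $\Delta'$ of different soft indices are disjoint, lie in $(0,T)$, and contain no other $\ttau_i$. Outside the windows put $\widehat Z:=\tZ$ and $\theta(t):=t$.

On $\Delta'$ we have
\[
  \tZ(t)=bt+\overline Y+U\varsigma(t),\qquad \overline Y:=\frac{Y_{j-1}+Y_j}2,\quad U:=\frac{Y_j-Y_{j-1}}2,
\]
where $\varsigma(t)=-1$ for $t<t_0$ and $\varsigma(t)=1$ for $t\ge t_0$. Put $k:=\kappa U/(2+\kappa)$. From $2|U|\le r(2+\kappa)$ and $\kappa\le2$ we get
\begin{equation}\label{kbounds}
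  2|k|\le r\kappa,\qquad |U-2k|+|k|=|U-k|\le r .
\end{equation}
Let $e$ be the $\omega$-periodic saw-shaped function with
\[
  e(t):=k-2k(t-t_0)/\omega,\qquad t_0\le t<t_0+\omega .
\]
It depends on $t_0$ only through its residue modulo $\omega$, and $|e|\le|k|$. Define the continuous function
\[
  \varphi(t):=\begin{cases}-2k(t-t_0)/\omega,&|t-t_0|\le\omega,\\ -2k\varsigma(t),&|t-t_0|>\omega.\end{cases}
\]
On $[t_0-\omega,t_0+\omega)$ we have $\varphi+U\varsigma-e=(U-k)\varsigma$. Elsewhere $\varphi+U\varsigma-e=(U-2k)\varsigma-e$. By \eqref{kbounds},
\begin{equation}\label{sawerr}
  |\varphi+U\varsigma-e|\le r\quad\text{everywhere}.
\end{equation}

Let $\chi$ be the continuous function equal to $1$ on $\Delta$, equal to $0$ outside $\Delta'$, and linear on the two remaining intervals. On $\Delta'$ put
\[
  \widehat Z(t):=\chi(t)\big(bt+\overline Y+e(t)\big)+(1-\chi(t))\tZ(t),\qquad
  \theta(t):=t+\chi(t)\varphi(t)/b,
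\]
with $\theta(t):=t$ if $\kappa=0$, in which case $\varphi=0$.

The Lipschitz constant of $\chi\varphi$ is at most $2/\omega+2/\ell=o(\Lambda)$. So $\theta$ is an increasing homeomorphism of $\Delta'$, and it fixes $t_0$. It follows that $\varsigma\circ\theta=\varsigma$ and
\[
  \tZ\circ\theta-\widehat Z=\chi\cdot(\varphi+U\varsigma-e).
\]
Also $|\theta(t)-t|\le rw$, by \eqref{kbounds} and $\kappa\le|b|w$. Together with \eqref{sawerr}, this gives $d(\tZ,\widehat Z)\le r$.

Where $\chi<1$, the value of $\varsigma$ is determined by $\Delta$. So on each window $\widehat Z$ is determined by the data 1)--3). A soft point shares its $h$-cell with no other point, so the data 4) determine all hard $\ttau_j$. Hence $\widehat Z$ is determined outside the windows as well. \qed

\subsection{Proof of Lemma \ref{l:greedy}}

(a) Given $t$, let $n$ be the first index with $p_n\le e^{-t}$. The set $\{\iota\ge t\}$ is disjoint from $A_1,\dots,A_{n-1}$. By \eqref{greedy},
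\[
  P(B_\gamma\cap\{\iota\ge t\})\le2e^{-t}.
\]
Consequently, for a measurable $A\subset B_\gamma$ and $0<s<1$,
\begin{equation}\label{weak}
  \int_Ae^{s\iota}\,dP\le\int_0^{P(A)}(2/v)^s\,dv\le\frac{2P(A)^{1-s}}{1-s}.
\end{equation}
Take $s=1-\eta$ and $A=B_\gamma$.

(b) Form the skeleton of $Z_0$ on $[0,L]$, with accuracy $1/4$ in place of $\eta$, with $w=1$, and with a small $h$ independent of $\eta$ and $L$. By \eqref{skel} and Lemma \ref{l:words}(a), the blocks with a given skeleton lie, up to a null set, in one $B_\gamma$. Sum \eqref{weak} over the skeletons and apply Lemma \ref{l:skel} with $s=s_1=s_*/2$. This gives $\psi(s_*/2)\le CL$. The bounds on $\|\iota\|_{L^2(P)}$ and on $\Phi$ follow.

The function $\Phi$ is an infimum of non-negative increasing affine functions. So it is non-negative, concave, non-decreasing and upper semicontinuous, hence continuous on $[0,\infty)$. Finally, $\psi(s)/s\downarrow\int\iota\,dP$ as $s\downarrow0$, which gives the value of $\Phi(0)$.

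(c) For $t>0$ put $\Gamma(t):=\sup\{\HH(Q):\KK(Q)\le t\}$, over finitely supported $Q$. Normalized truncations of $(p_n)$ show that the supremum is over a non-empty set. If $\Gamma(yL)=\infty$, there is nothing to prove. Otherwise $\Gamma$ is finite, concave and non-decreasing on $(0,\infty)$, because $\HH$ is concave and $\KK$ is convex. A supporting line at $yL$ gives $\lambda\ge0$ such that
\[
  \HH(Q)-\lambda\KK(Q)\le\Gamma(yL)-\lambda yL\qquad\text{for all finitely supported }Q .
\]
Since $\HH$ is unbounded, $\lambda>0$. Put $s:=1/(1+\lambda)$, and take $Q_n$ proportional to $p_n^{1-s}$ for $n\le n_0$. The left side then equals $s^{-1}\ln\sum_{n\le n_0}p_n^{1-s}$. Letting $n_0\to\infty$, we obtain
\[
  \Gamma(yL)\ge\frac{(1-s)yL+\psi(s)}s\ge L\Phi(y).\eqno\square
\]

\section{Further research directions}\label{s:further}

\subsection{The constant in the power case}

Formula \eqref{Fdef} characterizes $B=F(0)$ but does not evaluate it. It would be interesting to compute $B$ for some stable law. The Wiener process is not covered by our results, since the argument of Section \ref{s:power} cuts paths at their jumps.

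\subsection{The second term}

For fixed $\de$ in the logarithmic cases, it is natural to ask whether $\ep^\al H^{mm}(\ep,\de)-g\ln\Lambda$ has a finite limit. Our estimates show only that this quantity is $o(\ln\Lambda)$.

\end{document}
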